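# Dai–Liao projection methods for monotone equations without a bound on the search directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waziri, Ahmed, Sabi'u and Halilu proved that their enhanced Dai–Liao projection methods satisfy $\liminf\|F(x_k)\|=0$, by an argument that needs $F$ to be Lipschitz continuous and strongly monotone. We show that neither assumption is needed when the secant pair is formed from consecutive iterates. The whole sequence then converges to a solution for every continuous monotone $F:\mathbf R^n\to\mathbf R^n$ that has a zero, with no bound on the conjugate gradient parameter. Under the original assumptions, with a fixed Lipschitz constant and a small monotonicity modulus $m$, the error is reduced by a factor $\varepsilon$ in $O(m^{-1}\log(1/\varepsilon))$ evaluations. We also treat the secant pair formed from the trial point, under a parameter condition met by the original methods. This version converges for all $\nu$-Hölder, $r$-uniformly monotone mappings if and only if $r<1+5\nu/2$. Under the original assumptions its worst-case cost has exact order $m^{-7/3}\log(1/\varepsilon)$.

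**Keywords** Monotone equations · Dai–Liao method · Hyperplane projection · Global convergence · Worst-case complexity

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30 · 47H05

## 1 Introduction

Large nonlinear systems arise from discretized integral equations, saddle point problems and signal recovery. We consider the system

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuous. The mapping is *monotone* if

$$(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2\qquad\forall x,x'\in\mathbf R^n \tag{1.2}$$

holds with $m=0$, and *strongly monotone* if it holds with some $m>0$.

Conjugate gradient (CG) methods suit large problems because they store only a few vectors. The family of Dai and Liao [3] contains the methods of Hager and Zhang [5] and of Dai and Kou [2]. Babaie-Kafaki and Ghanbari [1] identified a two-parameter subfamily with the descent property. Such directions are applied to (1.1) through the hyperplane projection technique of Solodov and Svaiter [11].

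Waziri et al. [13] combined these ideas with the modified secant equation of Wei et al. [14]. Their main theorem asserts that $\liminf\|F(x_k)\|=0$ when $F$ is monotone, Lipschitz continuous and has a zero. Its proof also uses strong monotonicity, which is their standing condition (2.6), to bound the search directions.

A bound on the directions also underlies the general frameworks of Gonçalves and Menezes [4] and of Ou and Li [9]. It is commonly obtained by truncating the CG parameter, or by shifting the secant vector as in Zhang and Zhou [17]. Recently, Hamiss et al. [6] gave a convergence theorem without Lipschitz continuity for a shifted Perry-type method, again arguing through bounded directions. Their Hager–Zhang-type method still needs Lipschitz continuity. The works [4,6,9] allow convex constraints, which we do not consider.

Here we dispense with bounded directions. The paper [13] identifies $x_{k+1}-x_k$ with the line search step $\alpha_kd_k$, although the two differ in a projection method. There are thus two ways to form its secant pair, and we analyze both.

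* **Consecutive iterates.** Continuity, monotonicity and the existence of a zero imply convergence of the whole sequence (Theorem 3.1). The theorem covers every CG parameter that gives sufficient descent, however large it is. Under the assumptions of [13], the cost is $O(m^{-1}\log(1/\varepsilon))$ for a fixed Lipschitz constant.
* **Trial point.** Under a parameter condition met in [13], convergence holds for all $\nu$-Hölder, $r$-uniformly monotone mappings exactly when $r<1+5\nu/2$ (Theorem 3.2). The assumptions of [13] correspond to $(\nu,r)=(1,2)$, where the worst-case cost has exact order $m^{-7/3}\log(1/\varepsilon)$ (Theorem 3.3). With the usual shift, convergence holds for all solvable monotone $\nu$-Hölder equations exactly when $\nu>2/5$ (Corollary 4.1).

Section 2 describes the methods, and Sect. 3 contains the convergence analysis. The examples that prove sharpness are in Sect. 4. Section 5 concludes.

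## 2 Preliminaries

We use the Euclidean norm and write $F_k=F(x_k)$ and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, we fix parameters

$$p>\tfrac14,\qquad q<p,\qquad \xi\ge0,\qquad \sigma,\rho\in(0,1).$$

For distinct points $x,x'$, put $s=x'-x$, $y=F(x')-F(x)$ and

$$\varsigma=\|F(x)\|^2-\|F(x')\|^2+s^T(F(x)+F(x')),\qquad w=y+\xi\frac{\varsigma_+}{\|s\|^2}s. \tag{2.1}$$

The direction associated with a residual $g$ is

$$d=-g+\left[\frac{w^Tg}{s^Tw}-\left(p\frac{\|w\|^2}{s^Tw}-q\frac{s^Tw}{\|s\|^2}\right)\frac{s^Tg}{s^Tw}\right]s. \tag{2.2}$$

If $s^Tw=0$, the formula is undefined and we set $d=-g$.

Formula (2.2) is the direction (2.28)–(2.29) of [13] with the parameter (2.47) given there. The second direction of that paper, defined by its (2.52) and (2.55), is also (2.2), with $\xi$ equal to three times its correction parameter. The spectral factor used to prove descent in [13] is missing from its later displays (2.49) and (2.56). We keep this factor.

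The descent estimate below is essentially that of [1].

**Lemma 2.1** *Let $s^Tw\ne0$ and $u=s/\|s\|$. Write $w=(u^Tw)(u+v)$ and $g=-\tilde cu+g^\perp$, where $v$ and $g^\perp$ are orthogonal to $u$. Put $\tau=\|v\|$. Then*

$$d=Tu-g^\perp,\qquad T=(p-q+p\tau^2)\tilde c+v^Tg^\perp. \tag{2.3}$$

*There are $\delta\in(0,1]$ and $C_0>0$, depending only on $p,q$, such that*

$$-g^Td=\|g^\perp\|^2+T\tilde c\ge\delta(\|g\|^2+\tau^2\tilde c^2), \tag{2.4}$$

$$\|d\|^2\le C_0(1+\tau^2)(-g^Td),\qquad -T\tilde c\le\frac{\|g^\perp\|^2}{4p}. \tag{2.5}$$

*Proof* Substitution gives (2.3), and hence

$$T\tilde c\ge(p-q)\tilde c^2+p\tau^2\tilde c^2-\tau|\tilde c|\,\|g^\perp\|.$$

The form $X^2-XY+pY^2$ is positive definite, which gives (2.4). Completing the square gives the second inequality in (2.5). The first follows from (2.4) and

$$\|d\|^2=T^2+\|g^\perp\|^2\lesssim(1+\tau^2)(\|g\|^2+\tau^2\tilde c^2).\qquad\square$$

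Monotonicity alone places no bound on $\tau$, and $T$ grows like $\tau^2\tilde c$.

### 2.1 The method based on consecutive iterates

**Algorithm 2.1 (DL-I)**

**Step 0.** Choose $x_0$. Set $k=0$ and $d_0=-F_0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** Set $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\min\{-F_k^Td_k,\ -F(x_k+\alpha d_k)^Td_k\}\ge\sigma\alpha\|d_k\|^2. \tag{2.6}$$

**Step 3.** Set

$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad\lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 4.** Compute $d_{k+1}$ by (2.2), with $g=F_{k+1}$ and $(x,x')=(x_k,x_{k+1})$.

**Step 5.** Increase $k$ by one and return to Step 1.

For monotone $F$, the minimum in (2.6) is attained by the second entry, so Step 2 is exactly the line search of [13]. The first entry lets us reject long steps without evaluating $F$.

If $F$ is $L$-Lipschitz, every $\alpha\le-F_k^Td_k/((L+\sigma)\|d_k\|^2)$ satisfies (2.6). An iteration then costs at most $3+\log_{1/\rho}(1+L/\sigma)$ evaluations, whatever the size of $d_k$.

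### 2.2 The method based on the trial point

**Algorithm 2.2 (DL-T)** Proceed as in Algorithm 2.1, but use $(x,x')=(x_k,z_k)$ in Step 4.

Here $s=\alpha_kd_k$, so the direction has the classical form $d_{k+1}=-F_{k+1}+\beta_{k+1}d_k$.

## 3 Convergence result

A finite run ends at a zero, so we consider infinite runs. We make two assumptions.

**Assumption 3.1** The mapping $F$ is continuous.

**Assumption 3.2** The set $X^*=\{x^*:F(x)^T(x-x^*)\ge0\text{ for all }x\}$ is nonempty.

By continuity, every point of $X^*$ is a zero of $F$. If $F$ is monotone, then $X^*$ is the set of all zeros.

We first allow Steps 1–3 to use any directions that satisfy, for some $\delta>0$ and $B\ge0$,

$$F_k^Td_k\le-\delta\|F_k\|^2\qquad(k\ge0), \tag{3.1}$$

$$\min_{\beta\in\mathbf R}\|d_k-\beta(x_k-x_{k-1})\|\le B\|F_k\|\qquad(k\ge1). \tag{3.2}$$

Both algorithms satisfy (3.1), and DL-I satisfies (3.2) with $B=1$. The customary hypothesis $\|d_k\|\le B\|F_k\|$ amounts to requiring $\beta=0$ in (3.2). Put

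$$u_k=\frac{d_k}{\|d_k\|},\qquad c_k=-u_k^TF_k,\qquad\ell_k=\|z_k-x_k\|,\qquad h_k=\|x_{k+1}-x_k\|.$$

The first lemma is the standard projection argument of [11].

**Lemma 3.1** *Suppose Assumptions 3.1 and 3.2 and condition (3.1) hold. Then Step 2 terminates, $\{x_k\}$ is bounded and $\ell_k\to0$. Let $\omega$ be the modulus of continuity of $F$ on a ball containing all $x_k$ and $x_k+\ell_ku_k/\rho$. For $x^*\in X^*$,*

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-h_k^2-2\lambda_kF(z_k)^T(z_k-x^*), \tag{3.3}$$

$$\sigma\ell_k^2\le h_k\|F(z_k)\|=\lambda_k\|F(z_k)\|^2,\qquad h_k^2+\|x_{k+1}-z_k\|^2=\ell_k^2, \tag{3.4}$$

$$\sigma\ell_k\le c_k\le\max\{\ell_k/\delta,\ \sigma\ell_k/\rho+\omega(\ell_k/\rho)\}. \tag{3.5}$$

*If $F$ is monotone, then also $h_k\|F(z_k)\|\le\ell_kc_k$.*

*Proof* Termination follows from continuity and (3.1). Identity (3.3) follows by expanding the square.

The point $x_{k+1}$ is the projection of $x_k$ onto a hyperplane through $z_k$, and $h_k\|F(z_k)\|=-\ell_ku_k^TF(z_k)$. Together with (2.6), this gives (3.4) and the first inequality in (3.5). It also gives the last assertion, because $-u_k^TF(z_k)\le c_k$ for monotone $F$.

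By (3.3), $\{x_k\}$ is bounded and $h_k\to0$. Since $\ell_k\le\|F_k\|/\sigma$, the points $z_k$ are bounded too. Hence $\ell_k\to0$ by (3.4).

If $\alpha_k=1$, then $\ell_k=\|d_k\|\ge\delta\|F_k\|\ge\delta c_k$. Otherwise $\alpha_k/\rho$ violates (2.6), and so $c_k<\sigma\ell_k/\rho+\omega(\ell_k/\rho)$. $\square$

The next lemma replaces the bound on $d_k$. The unrestricted component of $d_k$ is parallel to $F(z_{k-1})$. After a short step, this vector is nearly parallel to $F_k$, so a large component cannot make $d_k$ nearly orthogonal to $F_k$.

**Lemma 3.2** *If (3.2) also holds, then for $k\ge1$,*

$$\|F_k\|\le\max\{2\omega(\ell_{k-1}),\ 2(1+B/\delta)c_k\}. \tag{3.6}$$

*Proof* Suppose $\|F_k\|>2\omega(\ell_{k-1})$. The unit vector $e=F(z_{k-1})/\|F(z_{k-1})\|$ is parallel to $x_k-x_{k-1}$. Write $F_k=ae+g'$ and $d_k=be+d'$ with $g',d'\perp e$. By (3.2) and (3.4),

$$\|d'\|\le B\|F_k\|,\qquad\|g'\|\le\|F_k-F(z_{k-1})\|\le\omega(\ell_{k-1})<\tfrac12\|F_k\|.$$

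Thus $|a|\ge\|F_k\|/2$ and $|ab|\le|F_k^Td_k|+B\|F_k\|^2/2$. Using (3.1), we obtain

$$\|d_k\|\|F_k\|\le2|ab|+B\|F_k\|^2\le2(1+B/\delta)|F_k^Td_k|.$$

Division by $\|d_k\|$ proves (3.6). $\square$

**Theorem 3.1** *Suppose Assumptions 3.1 and 3.2 hold. Let $\{x_k\}$ be generated by DL-I, or by Steps 1–3 with any directions satisfying (3.1) and (3.2).*

1. *We have $\lim_{k\to\infty}\|F_k\|=0$. If every zero lies in $X^*$, in particular if $F$ is monotone, then $\{x_k\}$ converges to a zero.*
2. *If $F$ is $L$-Lipschitz, there is $\lambda_*>0$, depending only on $L,\sigma,\rho,\delta,B$, such that*
$$\sum_{k\ge1}\|F_k\|^2\le2\lambda_*^{-2}\operatorname{dist}(x_0,X^*)^2.$$
3. *If, in addition, (1.2) holds with $m>0$, then the unique zero $x^*$ satisfies*
$$\|x_k-x^*\|^2\le\exp\big(-\lambda_*\min\{m,\sigma/2\}\lfloor k/2\rfloor\big)\|x_0-x^*\|^2.$$

*Proof* Since $\ell_k\to0$, (3.5) gives $c_k\to0$, and (3.6) gives $F_k\to0$. Every cluster point $\bar x$ is therefore a zero. If $\bar x\in X^*$, then $\|x_k-\bar x\|$ is nonincreasing by (3.3), and so it tends to zero.

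In the Lipschitz case, put

$$M=L+2(1+B/\delta)\max\{1/\delta,(\sigma+L)/\rho\},\qquad\lambda_*=\sigma/M^2.$$

By (3.5) and (3.6), for each $k\ge1$ there is $j\in\{k-1,k\}$ with $\|F_k\|\le(M-L)\ell_j$. Since $\|x_k-z_j\|\le\ell_j$, we get $\|F(z_j)\|\le M\ell_j$. Then (3.4) yields

$$\lambda_j\ge\lambda_*,\qquad h_j\ge\sigma\ell_j/M\ge\lambda_*\|F_k\|.$$

Each $j$ serves at most two values of $k$, so summing (3.3) proves assertion 2.

Under strong monotonicity, (3.3) and (3.4) give

$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-\lambda_k\big(\sigma\ell_k^2+2m\|z_k-x^*\|^2\big)\\&\le\big(1-\lambda_k\min\{m,\sigma/2\}\big)\|x_k-x^*\|^2.\end{aligned} \tag{3.7}$$

Of any two consecutive $\lambda_k$, one is at least $\lambda_*$. This proves assertion 3. $\square$

*Remark 3.1* For fixed $L$ and small $m$, assertion 3 gives $O(m^{-1}\log(1/\varepsilon))$ evaluations. This matches the order of the high-dimensional lower bound for first-order methods in [16]. The best-iterate rate $o(k^{-1/2})$ implied by assertion 2 is not optimal among all methods for monotone Lipschitz equations, since anchoring gives $O(1/k)$ [15].

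We now turn to DL-T. For $0<\nu\le1$ and $r\ge2$, let $\mathcal M(\nu,r)$ be the class of mappings, in any finite dimension, for which there are $L,m>0$ such that

$$\|F(x)-F(x')\|\le L\|x-x'\|^\nu,\qquad(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^r$$

whenever $\|x-x'\|\le1$. We call these mappings *$\nu$-Hölder and $r$-uniformly monotone*. Subdividing segments shows that they are strictly monotone and coercive, so each has a unique zero.

**Assumption 3.3** Either $\xi>0$ or $p>1/2$.

This covers the methods of [13], where the secant correction is present. It also covers the Hager–Zhang and Dai–Kou choices $p=2$ and $p=1$.

In DL-T, the vector $u$ of Lemma 2.1 used to compute $d_{k+1}$ is $u_k$. We denote the other quantities of that lemma by $v_k,\tau_k,T_k,g_k^\perp$ and $\tilde c_k=-u_k^TF_{k+1}$. We also put $\mu_k=u_k^Tw$. When $\mu_k>0$, we have $\tau_k\le\omega(\ell_k)/\mu_k$.

**Lemma 3.3** *Let DL-T be applied to a continuous monotone mapping with a zero. If $\xi>0$, $\mu_k>0$ and $\tilde c_k>0$, then*

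$$-T_k\tilde c_k\le\frac{\omega(\ell_k)^2}{4p}+\tilde c_k\ell_k\left(\frac1{2\xi}+\frac{c_k}{\mu_k}\right). \tag{3.8}$$

*Proof* Put $\bar g=(F_k+F(z_k))/2$ and $\bar c=-u_k^T\bar g\in(0,c_k]$. Since $y=(u_k^Ty)u_k+\mu_kv_k$,

$$\varsigma/2=(s-y)^T\bar g=-\ell_k\bar c+(u_k^Ty)\bar c-\mu_kv_k^T\bar g.$$

We have $u_k^Ty\ge0$ and $\mu_k\ge\xi\varsigma_+/\ell_k$. Therefore

$$-v_k^T\bar g\le\ell_k/(2\xi)+\ell_kc_k/\mu_k.$$

Also $\|F_{k+1}-\bar g\|\le\omega(\ell_k)$ by (3.4). Hence (2.3) gives

$$-T_k\tilde c_k\le-p\tau_k^2\tilde c_k^2+\tau_k\tilde c_k\omega(\ell_k)-\tilde c_kv_k^T\bar g.$$

Completing the square proves (3.8). $\square$

**Lemma 3.4** *Suppose Assumption 3.3 holds and $2\le r<1+5\nu/2$. Let $F$ be monotone, $\nu$-Hölder on bounded sets, and have a zero. If a run of DL-T satisfies $\mu_k\gtrsim\ell_k^{r-1}$ for large $k$, then it converges to a zero.*

*Proof* If $\liminf\|F_k\|=0$, convergence follows from (3.3) as before. Suppose instead that $\|F_k\|\asymp1$. Constants in this proof may depend on the run, and all indices are large.

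By Lemma 3.1, $c_k+|\tilde c_k|\lesssim\ell_k^\nu\to0$. Thus $\|g_k^\perp\|\asymp1$ and $\|F(z_k)\|\asymp1$. Put $\eta_k=1/\|d_{k+1}\|$. Relations (3.1) and (2.3) give

$$\eta_k\lesssim c_{k+1}\to0,\qquad\eta_k|T_k|=1-O(\eta_k^2). \tag{3.9}$$

*A reversal of direction increases $c_k$.* There is $\theta\in(0,1/2)$ such that $-T_k\tilde c_k\le\theta\|g_k^\perp\|^2$ whenever $\tilde c_k>0$. For $p>1/2$ this is (2.5). For $\xi>0$ it follows from (3.8), whose right side is $O(\ell_k^{2\nu}+\ell_k^{2+2\nu-r})=o(1)$.

If also $T_k\le0$, then (2.4) gives $c_{k+1}\ge(1/\theta-1)\eta_k|T_k|\tilde c_k$. By (3.9), there is a fixed $\kappa\in(0,1)$ such that

$$\tilde c_k>0\ \text{ and }\ T_k\le0\quad\Longrightarrow\quad(1-\kappa)c_{k+1}>\tilde c_k. \tag{3.10}$$

*The iterate cannot move far without turning the direction.* By (2.5),

$$\eta_kc_{k+1}\gtrsim(1+\tau_k^2)^{-1}\gtrsim\ell_k^{2(r-1-\nu)}.$$

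Our hypothesis on $r$ gives $2(r-1-\nu)<3\nu$ and $3\nu>1$. Using $\ell_k\gtrsim c_k^{1/\nu}$, we obtain

$$h_k\lesssim\ell_kc_k\lesssim\ell_k^{3\nu}c_k^{1/\nu-2}=o\big(\eta_kc_{k+1}c_k^{1/\nu-2}\big). \tag{3.11}$$

*The contradiction.* Since $c_k\to0$, there are arbitrarily large $K$ with $c:=c_K=\max_{j\ge K}c_j$. Put $\Sigma_j=\sum_{K\le i<j}\eta_i$. We prove by induction on $j\ge K$ that

$$T_i>0\ \ (K\le i<j),\qquad c_i\ge(1-\kappa)c\ \ (K\le i\le j),\qquad\Sigma_j\le\frac{2c}{\|F_K\|^2}. \tag{3.12}$$

The $o(\cdot)$ terms below refer to $K\to\infty$ and are uniform in $i$ and $j$.

The case $j=K$ is clear. Assume (3.12). By (3.9) and (3.11),

$$\sum_{i=K}^jh_i=o(c^{1/\nu-1})(\Sigma_j+\eta_j)=o(c^{1/\nu}).$$

For large $K$, Hölder continuity therefore gives $\|F_i-F_K\|\le\kappa c$ for $K\le i\le j+1$. Whenever $K\le i\le j$ and $T_i>0$, we have

$$u_{i+1}-u_i=-\eta_ig_i^\perp+O(\eta_i^2)=-\eta_i(F_K+o(1)),$$

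and hence

$$-(u_{i+1}-u_i)^TF_K\ge\tfrac12\eta_i\|F_K\|^2. \tag{3.13}$$

Summing over $i<j$ gives $-u_j^TF_K\ge c$, so $\tilde c_j\ge(1-\kappa)c$. Since $c_{j+1}\le c$, (3.10) forces $T_j>0$. We can now include $i=j$ in the sum, which yields

$$c\ge c_{j+1}\ge c+\tfrac12\|F_K\|^2\Sigma_{j+1}-\kappa c.$$

This proves (3.12) for $j+1$. Thus $c_j\ge(1-\kappa)c$ for all $j\ge K$, contradicting $c_j\to0$. $\square$

**Theorem 3.2** *Suppose Assumption 3.3 holds, $0<\nu\le1$ and $r\ge2$. Then DL-T converges to the zero of every $F\in\mathcal M(\nu,r)$, from every starting point, if and only if*

$$r<1+\tfrac52\nu.$$

*If the inequality fails, there is an example in $\mathbf R^2$ whose iterates converge to a point that is not a zero.*

*Proof* For $F\in\mathcal M(\nu,r)$ we have $\mu_k\ge u_k^Ty\ge m\ell_k^{r-1}$ once $\ell_k\le1$. Lemma 3.4 gives sufficiency. The example is constructed in Sect. 4.1. $\square$

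In particular, $x_k-x_{k-1}$ cannot be replaced by $d_{k-1}$ in (3.2), even for strictly monotone Lipschitz mappings.

**Theorem 3.3** *Suppose Assumption 3.3 holds, and fix $L>0$. There are $m_0,C_1,C_2>0$, depending only on $L$ and the algorithm parameters, with the following properties for $0<m\le m_0$.*

1. *For every $L$-Lipschitz mapping satisfying (1.2), DL-T obeys*
$$\|x_k-x^*\|\le e^{-C_1m^{7/3}k}\|x_0-x^*\|.$$
2. *There is such a mapping, linear on $\mathbf R^2$, for which every starting point gives*
$$\|x_k-x^*\|\ge e^{-C_2(1+m^{7/3}k)}\|x_0-x^*\|.$$

*Proof* Assertion 2 is proved in Sect. 4.2. Here and there, constants are independent of $m$ and $n$, and $m_0$ is taken sufficiently small.

Put $\chi_k=c_k/\|F_k\|$ and $\tilde\chi_k=\tilde c_k/\|F_{k+1}\|$. Lemma 3.1 gives

$$\ell_k\asymp c_k,\qquad\|F(z_k)\|\lesssim\|F_k\|,\qquad\lambda_k\gtrsim\chi_k^2. \tag{3.14}$$

Let $\chi_*$ be a small constant and suppose $\chi_k\le\chi_*$. Then $\|F(z_k)\|\ge\|F_k\|/2$, so $h_k\lesssim\chi_k^2\|F_k\|$. It follows that $\tilde\chi_k=\chi_k+O(\chi_k^2)\ge\chi_k/2$. By (2.4) and (2.5),

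$$\chi_{k+1}^2\gtrsim\frac{1+\tau_k^2\tilde\chi_k^2}{1+\tau_k^2}\ge\tilde\chi_k^2.$$

Hence there is $\kappa_0\in(0,1)$ such that

$$\chi_k\le\chi_*\quad\Longrightarrow\quad\chi_{k+1}\ge\kappa_0\chi_k. \tag{3.15}$$

Next suppose $\chi_k\le m^{2/3}$, and put $P=-F_{k+1}^Td_{k+1}/\|F_{k+1}\|^2$. By (2.4) and (2.5), $P\ge1-1/(4p)-O(m^{4/3})$. If $\xi>0$, then (3.8) and $\mu_k\ge m\ell_k$ give $P\ge1-O(m^{1/3})$. Under Assumption 3.3 we therefore have $2P-1\gtrsim P$. A direct calculation from (2.3), followed by (2.5) and $\tau_k\le L/m$, gives

$$\chi_{k+1}^2-\tilde\chi_k^2=(1-\tilde\chi_k^2)(2P-1)\frac{\|F_{k+1}\|^2}{\|d_{k+1}\|^2}\gtrsim\frac1{1+\tau_k^2}\gtrsim m^2.$$

Since $\tilde\chi_k^2=\chi_k^2+O(\chi_k^3)$, there is $\kappa_1\in(0,1)$ such that

$$\chi_k\le\kappa_1m^{2/3}\quad\Longrightarrow\quad\chi_{k+1}^2-\chi_k^2\gtrsim m^2. \tag{3.16}$$

Call an index $k$ *poor* if $\chi_k<\kappa_0\kappa_1m^{2/3}$. By (3.16), a block of consecutive poor indices has length $O(m^{-2/3})$. By (3.15), (3.16) and $\chi_0=1$, each maximal block is immediately preceded by an index with $\chi_k>\chi_*$.

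Group each block with that preceding index. The average of $\chi_k^2$ over any initial part of a group is $\gtrsim m^{2/3}$. Every remaining index has $\chi_k^2\gtrsim m^{4/3}$. Thus $\sum_{j<k}\lambda_j\gtrsim km^{4/3}$. Inequality (3.7), whose proof does not use (3.2), gives assertion 1. $\square$

## 4 Worst-case examples

In both examples, a direction nearly orthogonal to the residual is passed from one iteration to the next. Powell [10] described a similar effect for the Fletcher–Reeves method. Neither example needs Assumption 3.3.

### 4.1 Failure on the critical line

The class $\mathcal M(\nu,r)$ grows when $\nu$ decreases or $r$ increases. It therefore suffices to treat $2/5\le\nu\le1$ and $r=1+5\nu/2$.

Write points of $\mathbf R^2$ as $(a,t)$. Let $e_1,e_2$ be the coordinate vectors, and let $J$ be the counterclockwise quarter turn. We construct an orbit indexed by $k\ge N$ and then supply an initial iteration indexed by $N-1$.

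**Part 1: a base mapping.** Fix $\varkappa\in(1,1/\rho)$. Choose a smooth function $\vartheta$ that equals $1$ on $[-2\varkappa,2\varkappa]$ and vanishes outside $[-3\varkappa,3\varkappa]$. Put

$$S(a,t)=\vartheta(a/t)\,(-t^\nu,\ \nu at^{\nu-1})\quad(t>0),\qquad S(a,t)=0\quad(t\le0),$$

$$W(a,t)=\operatorname{sgn}(t)|t|^\nu e_2+(a-\varkappa t)_+^\nu(1,-\varkappa)+(-a-\varkappa t)_+^\nu(-1,-\varkappa).$$

Both mappings are homogeneous of degree $\nu$ and $\nu$-Hölder. Each term of $W$ is monotone.

On $|a|\le2\varkappa t$, the symmetric part of $S'$ is $\operatorname{diag}(0,O(t^{\nu-1}))$, while $W'\succeq\operatorname{diag}(0,\nu t^{\nu-1})$. On $2\varkappa t\le|a|\le3\varkappa t$, we have $\|S'\|\lesssim t^{\nu-1}$, and the least eigenvalue of $W'$ is $\gtrsim t^{\nu-1}$. These derivatives exist off finitely many lines. Hence $S+(K-1)W$ is monotone for a large constant $K$. We also require $K(1/\rho-\varkappa)^\nu>2$.

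We shall take $\epsilon>0$ small and then $N\ge\epsilon^{-2}$ large. Implied constants are independent of $\epsilon$, $N$ and $k$. Define

$$G=e_2+S+KW-\epsilon^2(-a)_+^{r-1}e_1.$$

On the cone $|a|\le\varkappa t$,

$$G(a,t)=\big(-t^\nu-\epsilon^2(-a)_+^{r-1},\ \ 1+Kt^\nu+\nu at^{\nu-1}\big). \tag{4.1}$$

**Part 2: the orbit.** Consider the set of sequences $(b_k,a_k,\phi_k,\psi_k)_{k\ge N}$ satisfying

$$\frac1{2\nu k}\le b_k\le\frac2{\nu k},\qquad-k^{-1/2-1/\nu}\le a_k\le0,\qquad0\le\phi_k\le\frac\epsilon k,\qquad|\psi_k|\le k^{-2}. \tag{4.2}$$

It is convex and compact in the product topology. Let $\alpha_k$ be the largest power of $\rho$ not exceeding $\epsilon^2k^{-2-1/\nu}$. For a sequence in (4.2), define

$$t_k=b_k^{1/\nu},\qquad x_k=(a_k,t_k),\qquad u_k=(\cos\phi_k,\sin\phi_k),\qquad z_k=x_k+t_ku_k,$$

$$g_k=G(x_k),\qquad\zeta_k=G(z_k)+\psi_ke_1,\qquad D_k=t_k/\alpha_k\asymp k^2/\epsilon^2.$$

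The segment $[x_k,z_k]$ lies in the cone. By (4.1),

$$g_k=(-b_k+O(\epsilon k^{-2}),\,1+O(k^{-1})),\qquad\zeta_k-g_k=\big(O(k^{-2}),\ \nu b_k(1+O(\epsilon/k))\big). \tag{4.3}$$

Consequently,

$$\begin{aligned}\lambda_k&:=-t_ku_k^T\zeta_k/\|\zeta_k\|^2=t_kb_k(1+O(\epsilon)),\\\tilde c_k&:=-u_k^Tg_{k+1}=b_{k+1}-\phi_k+O(\epsilon k^{-2})\asymp k^{-1},\\\Gamma_k&:=(Ju_k)^Tg_{k+1}=1+O(k^{-1}).\end{aligned}$$

Let $\tau_k$ be the positive root of

$$(p-q+p\tau_k^2)\tilde c_k+\Gamma_k\tau_k=\sqrt{D_{k+1}^2-\Gamma_k^2}. \tag{4.4}$$

Then $\tau_k\asymp k^{3/2}/\epsilon$. Put

$$\mu_k:=\frac{(Ju_k)^T(\zeta_k-g_k)}{\tau_k}=\frac{\nu b_k(1+O(\epsilon/k))}{\tau_k}\asymp\epsilon k^{-5/2}. \tag{4.5}$$

The off-diagonal entries of $G'$ cancel in the cone, so

$$\begin{aligned}\mu_k^0&:=u_k^T(G(z_k)-G(x_k))\\&=\epsilon^2|a_k|^{r-1}\cos\phi_k+t_k\sin^2\phi_k\int_0^1\partial_tG_2(x_k+\theta t_ku_k)\,d\theta=O(\epsilon^2k^{-5/2}).\end{aligned} \tag{4.6}$$

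Define a new sequence by

$$\frac1{\hat b_k}=\nu N+\sum_{j=N}^{k-1}\big[(t_j-\lambda_j\zeta_{j,2})^{-\nu}-t_j^{-\nu}\big],\qquad\hat a_k=\sum_{j\ge k}\lambda_j\zeta_{j,1},$$

$$\hat\phi_k=\sum_{j\ge k}\arcsin\frac{\Gamma_j}{D_{j+1}},\qquad\hat\psi_k=\frac{\mu_k-\mu_k^0}{\cos\phi_k}.$$

The preceding estimates give

$$1/\hat b_k=\nu k(1+O(\epsilon)),\quad0<-\hat a_k\lesssim k^{-1-1/\nu},\quad0<\hat\phi_k\lesssim\epsilon^2/k,\quad|\hat\psi_k|\lesssim\epsilon k^{-5/2}.$$

The new sequence therefore lies in (4.2). The series converge uniformly on (4.2), so this self-map is continuous.

A continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point [12]. Fix one. It satisfies

$$\begin{gathered}x_{k+1}=x_k-\lambda_k\zeta_k,\qquad\phi_k-\phi_{k+1}=\arcsin(\Gamma_k/D_{k+1}),\\\zeta_k-g_k=\mu_k(u_k+\tau_kJu_k).\end{gathered} \tag{4.7}$$

**Part 3: monotone interpolation of the corrections $\psi_k$.** By (4.7), $\phi_k-\phi_{k+1}=O(\epsilon^2k^{-2})$ and $t_{k+1}/t_k=1-b_k+O(\epsilon/k)$. Hence both $b_{k+1}/b_k$ and $\tilde c_{k+1}/\tilde c_k$ equal $1-\nu b_k+O(\epsilon/k)$.

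By (4.4), $Q_k:=p\tilde c_k\tau_k^2+\tau_k=D_{k+1}(1+O(\epsilon/k))$. Since $\alpha_k$ is nonincreasing,

$$Q_{k+1}/Q_k\ge1-b_k-O(\epsilon/k).$$

Suppose that $\tau_{k+1}<(1-b_k/3)\tau_k$. Since $\tau_k=O(\epsilon Q_k)$, this would give

$$Q_{k+1}/Q_k\le1-(\nu+\tfrac23)b_k+O(\epsilon/k).$$

For small $\epsilon$ the two bounds are incompatible, because $\nu+2/3>1$. Thus $\tau_{k+1}\ge(1-b_k/3)\tau_k$. Now (4.5) yields

$$\mu_{k+1}/\mu_k\le1-(\nu-\tfrac13)b_k+O(\epsilon/k),\qquad\text{so}\qquad\mu_k-\mu_{k+1}\gtrsim\epsilon k^{-7/2}.$$

At the fixed point, $a_k/t_k=O(1/k)$ and $|a_k|^{r-1}\lesssim k^{-5(1+\nu)/2}\le k^{-7/2}$. With $K'=\nu(K-(1-\nu)/2)$, (4.6) therefore gives

$$\psi_k=\mu_k-K'b_k\phi_k^2+O(\epsilon^2k^{-7/2}).$$

Successive values of $b_k\phi_k^2$ differ by $O(\epsilon^2k^{-4})$. For small $\epsilon$, it follows that

$$\epsilon k^{-7/2}\lesssim\psi_k-\psi_{k+1}\lesssim\epsilon k^{-5/2}. \tag{4.8}$$

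The first coordinates of the trial points satisfy $z_{k,1}\asymp k^{-1/\nu}$ and

$$z_{k,1}-z_{k+1,1}=t_k-t_{k+1}+O(t_kk^{-2})\asymp k^{-1-1/\nu}.$$

Let $\Psi$ vanish on $(-\infty,0]$, interpolate the points $(z_{k,1},\psi_k)$ linearly, and continue with slope $1$ beyond $z_{N,1}$. By (4.8),

$$\epsilon a^{r-2}\lesssim\Psi'(a)\lesssim a^{\nu-1}\qquad\text{for almost every }a\in(0,1).$$

Put $H=G+\Psi(a)e_1$. On the unit disc, $H$ is $\nu$-Hölder and $\|H(x)-e_2\|\lesssim\|x\|^\nu$. It is also $r$-uniformly monotone there, because

$$(H(x)-H(x'))^T(x-x')\gtrsim\epsilon^2|a-a'|^r+|t-t'|^2.$$

By construction, $H(x_k)=g_k$ and $H(z_k)=\zeta_k$.

**Part 4: verification of the iteration.** Let $R=3t_N/\rho$, and let $B_R$ be the closed disc of radius $R$ about the origin. Suppose that $F$ is monotone and equals $H$ on $B_R$. Suppose also that DL-T is at $x_k$ with $d_k=D_ku_k$.

The step $\alpha_k$ gives the point $z_k$. It satisfies (2.6), since $t_k\le b_k$, $\sigma<1$ and

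$$-u_k^T\zeta_k=b_k(1+O(\epsilon))\ge\sigma t_k.$$

At $x_k+t_ku_k/\rho\in B_R$, the first component of $H$ is at least

$$b_k\big(K(1/\rho-\varkappa)^\nu-1+o(1)\big)>0,$$

and the second component is positive. Thus $u_k^TF>0$ at this point. By monotonicity, every trial step larger than $\alpha_k$ is rejected.

By (4.7), the projection gives $x_{k+1}$. By (4.3), $\|\zeta_k\|>\|g_k\|$. Both $u_k^Tg_k$ and $u_k^T\zeta_k$ are negative, so $\varsigma<0$ and $w=y$. Finally, (2.3), (4.4) and (4.7) give

$$d_{k+1}=\sqrt{D_{k+1}^2-\Gamma_k^2}\;u_k-\Gamma_kJu_k=D_{k+1}u_{k+1}.$$

The algorithm therefore follows the constructed orbit, which converges to $0$. But $F(0)=e_2\ne0$.

**Part 5: the initial iteration.** From now on, $o(1)$ refers to $N\to\infty$. Put

$$d_N=D_Nu_N,\qquad u=\frac{d_N+g_N}{\|d_N+g_N\|}=u_N+O(1/D_N).$$

Then $\tilde c:=-u^Tg_N\asymp1/N$, $\Gamma:=(Ju)^Tg_N\to1$ and $T:=u^Td_N\to\infty$. Moreover $d_N=Tu-\Gamma Ju$.

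Let $A$ be the positive root of $(p-q+pA^2)\tilde c-A\Gamma=T$. It satisfies $A\asymp N^{3/2}/\epsilon$. Define

$$\zeta=(1-A)u-AJu,\qquad x_{N-1}=x_N-\frac{A\,u^T\zeta}{\|\zeta\|^2}\zeta,\qquad z_{N-1}=x_{N-1}+Au.$$

We prescribe

$$F(x_{N-1})=-Au,\qquad F(z_{N-1})=\zeta. \tag{4.9}$$

Start DL-T at $x_{N-1}$, with the direction $-F(x_{N-1})=Au$. The unit step is accepted because $A(A-1)\ge\sigma A^2$. The projection gives $x_N$. Since $\|\zeta\|>A$, we again have $\varsigma<0$, so $w=u-AJu$. Formula (2.3) then produces $d_N$.

**Part 6: a global mapping.** It remains to find $F\in\mathcal M(\nu,r)$ that equals $H$ on $B_R$ and satisfies (4.9).

Let $\Pi_R$ be the projection onto $B_R$. Let $\varphi$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be affine in between. Put

$$\hat H(x)=e_2+\varphi(\|x\|/R)(H(x)-e_2)+K_1R^{\nu-1}(\Pi_{4R}x-\Pi_Rx)+\frac RA(x-\Pi_Rx).$$

The last two terms are gradients of convex radial functions, and they vanish on $B_R$.

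On a segment $[x,x']$ in the annulus $2R\le\|x\|\le4R$, the cutoff term contributes at least $-O(R^{\nu-1})\|x-x'\|^2$ to $(\hat H(x)-\hat H(x'))^T(x-x')$. The next term contributes at least $\frac12K_1R^{\nu-1}\|x-x'\|^2$. Choose $K_1$, independently of $N$, so that their sum is nonnegative. The last term is strongly monotone along segments outside $B_{2R}$. Splitting an arbitrary segment at the two circles now shows that $\hat H\in\mathcal M(\nu,r)$.

Define $E=0$ on $B_R$. At $x_{N-1}$ and $z_{N-1}$, define $E$ as the value prescribed in (4.9) minus $\hat H$. At these two points $\hat H=e_2+o(1)$. Also

$$\frac{x_{N-1}}A\to(-\tfrac12,-\tfrac12),\qquad\frac{z_{N-1}}A\to(\tfrac12,-\tfrac12),\qquad\zeta^T(z_{N-1}-x_N)=0.$$

Hence, uniformly for $x\in B_R$,

$$\begin{aligned}E(x_{N-1})^T(x_{N-1}-x)&=A^2(\tfrac12+o(1)),\\E(z_{N-1})^T(z_{N-1}-x)&=A(\tfrac12+o(1)),\\(E(z_{N-1})-E(x_{N-1}))^T(z_{N-1}-x_{N-1})&=A(1+o(1)).\end{aligned}$$

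Fix $N$ large. These quantities are then bounded below by a positive number. Consequently, $I-\theta E$ is nonexpansive on $B_R\cup\{x_{N-1},z_{N-1}\}$ for small $\theta>0$.

By Kirszbraun's theorem [7], a nonexpansive mapping from a subset of $\mathbf R^2$ into $\mathbf R^2$ has a nonexpansive extension to $\mathbf R^2$. Let $U$ be such an extension of $I-\theta E$. This use of the theorem for monotone mappings goes back to Minty [8].

The mapping $(I-U)/\theta$ is monotone and Lipschitz, and it extends $E$. Thus $F=\hat H+(I-U)/\theta$ has all the required properties. This completes the proof of Theorem 3.2. $\square$

The same construction shows what the shift of [17] achieves.

**Corollary 4.1** *Suppose Assumption 3.3 holds and $0<\nu\le1$. Fix $\kappa>0$ and replace $w$ by $w+\kappa s$ in DL-T. Consider the monotone mappings that have a zero and are $\nu$-Hölder on bounded sets. The shifted method converges to a zero for all these mappings and all starting points if and only if $\nu>2/5$.*

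*Proof* The proofs of Lemmas 3.3 and 3.4 are unchanged, and now $\mu_k\ge\kappa\ell_k$. Sufficiency is Lemma 3.4 with $r=2$.

For necessity, it suffices to take $\nu=2/5$. Choose $\Lambda=\rho^{-j}\ge1$, with $j$ an integer, such that $\kappa'=\kappa/\Lambda\le N^{-3}$. Repeat the construction for the shift $\kappa'$. To do so, replace $\mu_k^0$ by $\mu_k^0+\kappa't_k$ and $\zeta$ by $\zeta-\kappa'Au$. The last identity in (4.7) then describes the shifted vector $w$. Since $t_k\asymp k^{-5/2}$, the added term $\kappa' t_k$ is $O(\epsilon^2k^{-5/2})$ and its successive differences are $O(\epsilon^2k^{-7/2})$. Also $\kappa'A\to0$. All estimates therefore persist.

Add to $F$ a large multiple of the monotone Lipschitz mapping $(u^T(x-z_{N-1}))_+u$. It vanishes on $B_R\cup\{x_{N-1},z_{N-1}\}$ and makes $u^TF(x_{N-1}+Au/\rho)>0$. Now at every iteration, including the first, $F(x_k+\alpha d_k)^Td_k>0$ for all $\alpha\ge\alpha_k/\rho$.

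Apply the method with shift $\kappa$ to $x\mapsto F(\Lambda x)$, starting at $x_{N-1}/\Lambda$. It takes the steps $\alpha_k/\Lambda$ along the same directions and generates the points $x_k/\Lambda$. Their limit is not a zero. $\square$

### 4.2 A linear example with exponent 7/3

We prove assertion 2 of Theorem 3.3. Identify $\mathbf R^2$ with $\mathbf C$, and put

$$L'=\min\{L,\sigma/10\},\qquad\beta=\arcsin(m/L'),\qquad F(x)=-iL'e^{i\beta}x.$$

This mapping is $L$-Lipschitz and satisfies (1.2), and its zero is $x^*=0$.

Let $x_0\ne0$ and write $u_k=e^{i(\beta+\gamma_k)}x_k/|x_k|$. Then $\gamma_0=\pi/2$ and $\chi_k=\sin\gamma_k$. Suppose inductively that $0<\gamma_k\le\pi/2$. Lemma 3.1 and (3.14) give

$$\ell_k\le\frac{|x_k|\sin\gamma_k}{10},\qquad h_k\le\frac{|x_k|\sin^2\gamma_k}{9},\qquad\lambda_k\asymp\frac{h_k}{|x_k|}\asymp\gamma_k^2.$$

We have $x_{k+1}/x_k=1+i\lambda_kL'e^{i\beta}z_k/x_k$. For small $m$, the argument of the second term lies in $[\pi/4,3\pi/4]$. Thus $\Delta:=\arg(x_{k+1}/x_k)$ satisfies $\Delta\asymp\gamma_k^2$ and $0<\Delta\le\gamma_k/2$. Put $\tilde\gamma=\gamma_k-\Delta$.

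Since $\ell_k\gtrsim\gamma_k|x_k|$, for small $m$ we have

$$|z_k|^2-|x_k|^2=\ell_k\big(2|x_k|\cos(\beta+\gamma_k)+\ell_k\big)>0.$$

Hence $\varsigma<0$ and $w=y$. It follows that $v_k=-i\tau u_k$, where $\tau=\cot\beta\asymp1/m$. Moreover,

$$F_{k+1}=-|F_{k+1}|(\sin\tilde\gamma+i\cos\tilde\gamma)u_k.$$

By (2.3), $\gamma_{k+1}=\tilde\gamma+\Theta$, where $0<\Theta<\pi/2$ and

$$\cot\Theta\ge p\tau^2\tan\tilde\gamma+\tau.$$

For small $m$ we have $p\tau^2\ge1$, so $\gamma_{k+1}\le\pi/2$ and the induction continues. The same inequality gives $2\tilde\gamma\Theta+\Theta^2\lesssim m^2$. Therefore, for constants $\kappa_2,C>0$,

$$\gamma_{k+1}^2\le\gamma_k^2-\kappa_2\gamma_k^3+Cm^2.$$

Put $\bar\gamma=(2Cm^2/\kappa_2)^{1/3}$. If $\gamma_k\ge\bar\gamma$, then $1/\gamma_{k+1}\ge1/\gamma_k+\kappa_2/4$. If $\gamma_k<\bar\gamma$, then $\gamma_{k+1}\le2\bar\gamma$ for small $m$. Consequently,

$$\gamma_k\lesssim(k+1)^{-1}+m^{2/3}.$$

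Finally, (3.3) and $|x_{k+1}|\ge\frac89|x_k|$ give $\log(|x_k|/|x_{k+1}|)\lesssim\gamma_k^4+m\gamma_k^2$. Summation yields

$$\log(|x_0|/|x_k|)\lesssim1+km^{7/3},$$

as required. $\square$

## 5 Conclusion

When the secant pair comes from consecutive iterates, the enhanced Dai–Liao methods converge for every continuous monotone equation on $\mathbf R^n$ that has a solution. Lipschitz continuity, strong monotonicity and bounded directions are all unnecessary.

When the pair comes from the trial point, and Assumption 3.3 holds, the exact convergence range is $r<1+5\nu/2$. For strongly monotone equations with a fixed Lipschitz constant, the first choice costs $O(m^{-1}\log(1/\varepsilon))$ evaluations, while the second has worst-case order $m^{-7/3}\log(1/\varepsilon)$.

The proof of Theorem 3.1 uses the fact that $x_{k+1}-x_k$ is parallel to $F(z_k)$. A further projection onto a convex constraint set destroys this property, and we leave that case open.

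## References

1. Babaie-Kafaki, S., Ghanbari, R.: A descent family of Dai–Liao conjugate gradient methods. Optim. Methods Softw. **29**, 583–591 (2014)
2. Dai, Y.H., Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296–320 (2013)
3. Dai, Y.H., Liao, L.Z.: New conjugacy conditions and related nonlinear conjugate gradient methods. Appl. Math. Optim. **43**, 87–101 (2001)
4. Gonçalves, M.L.N., Menezes, T.C.: A framework for convex-constrained monotone nonlinear equations and its special cases. Optimization Online preprint (2021)
5. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
6. Hamiss, K., Alshahrani, M., Syed, M.N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026)
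7. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
8. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
9. Ou, Y., Li, L.: A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. Numer. Algorithms **93**, 1639–1660 (2023)
10. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
11. Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Springer, Boston (1998)
12. Tychonoff, A.: Ein Fixpunktsatz. Math. Ann. **111**, 767–776 (1935)
13. Waziri, M.Y., Ahmed, K., Sabi'u, J., Halilu, A.S.: Enhanced Dai–Liao conjugate gradient methods for systems of monotone nonlinear equations. SeMA J. (2020). https://doi.org/10.1007/s40324-020-00228-9
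14. Wei, Z., Li, G., Qi, L.: New quasi-Newton methods for unconstrained optimization problems. Appl. Math. Comput. **175**, 1156–1188 (2006)
15. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proceedings of the 38th International Conference on Machine Learning (2021)
16. Zhang, J., Hong, M., Zhang, S.: On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. **194**, 901–935 (2022)
17. Zhang, L., Zhou, W.: Spectral gradient projection method for solving nonlinear monotone equations. J. Comput. Appl. Math. **196**, 478–484 (2006)
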